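\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{microtype,xspace,amsmath,amssymb,amsthm,enumitem,booktabs}
\usepackage[small]{caption}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{observation}[theorem]{Observation}

\DeclareMathOperator{\E}{\mathbb{E}}
\newcommand{\LOCAL}{\ensuremath{\mathsf{LOCAL}}\xspace}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\nodeavg}{\mathsf{AVG}_V}
\newcommand{\edgeavg}{\mathsf{AVG}_E}
\newcommand{\bound}{\min\Big\{\frac{\log\Delta}{\log\log\Delta},
  \sqrt{\frac{\log n}{\log\log n}}\Big\}}

\title{\bfseries A Short Proof of the Lower Bounds for\\
  Averaged MIS and for MIS on Trees}
\author{Claude}
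\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the lower bound of Balliu, Ghaffari, Kuhn, and Olivetti for
computing a maximal independent set (MIS) in the \LOCAL model. For all
sufficiently large $n$ and $\Delta$, and for randomized algorithms that succeed
with probability at least $1/2$ on $n$-node inputs of maximum degree at most
$\Delta$, we give a short, self-contained proof that the following are
$\Omega\Big(\bound\Big)$:
\begin{itemize}[noitemsep]
  \item the node-averaged and the edge-averaged complexity of MIS in general
  graphs;
  \item the worst-case complexity of MIS on trees.
\end{itemize}
The original proof rests on the recursively defined cluster trees of Kuhn,
Moscibroda, and Wattenhofer. We replace them by a sequence of clusters of equal
size, connected according to two rules. The indistinguishability argument,
previously the hardest step, becomes an induction of a few lines.
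\end{abstract}

\section{Introduction}

The running time of a distributed algorithm is usually measured at the last
node to finish. The node-averaged complexity, whose study was begun by
Feuilloley~\cite{Feu20}, takes the mean over all nodes instead, and it can be
much smaller. For the maximal independent set (MIS) problem, it was open for
some time whether a randomized algorithm could make it constant~\cite{CGP20}.
Balliu, Ghaffari, Kuhn, and Olivetti~\cite{BGKO22} showed that this is
impossible, and their argument also gave the first lower bound on trees that
comes close to the known $O(\sqrt{\log n})$ upper bound~\cite{Gha16}.

Their proof adapts the KMW construction of Kuhn, Moscibroda, and
Wattenhofer~\cite{KMW16}, following the simplified treatment by Coupette and
Lenzen~\cite{CL21}. For a lower bound of order $k$, this construction uses more
than $k!$ clusters of nodes, arranged in a recursively grown tree. Most of the
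effort goes into showing that the nodes of two particular clusters have the same
view. In this paper, we show that the cluster tree can be dispensed with.

\subsection{Our Contributions}

\paragraph{Maximal Independent Set.}
We reprove the main theorem of~\cite{BGKO22} in full
(Theorem~\ref{thm:main}). Let $n$ and $\Delta$ be sufficiently large, and
consider randomized \LOCAL algorithms that succeed with probability at least
$1/2$ on $n$-node inputs of maximum degree at most $\Delta$. We show that the
node and edge averaged complexities of MIS in general graphs, and the worst-case
complexity of MIS on trees, are
\[
  \Omega\Big(\bound\Big).
\]
The bounds are not new; the contribution is the proof. Apart from elementary
probability, it uses no outside result.

\paragraph{A Simpler Construction.}
Our graph has only $k+2$ kinds of clusters. All clusters have the same size,
and all edges come from random perfect matchings. This simplifies the proof in
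two places. First, the isomorphism between views is built in~\cite{CL21,BGKO22}
by an algorithm whose correctness needs a two-part invariant, about the history
of a node and the stage at which its cluster was created, and a case analysis of
several pages. Our invariant is that a single number is preserved: for a node at
depth $t$ that lies in cluster $i$, the number $\max\{i,t\}$. Second, we do not
need to build a graph out of cliques and bicliques and then lift it. The hard
instance is sampled in one step.

\subsection{Other Related Work}

Several ideas below come from earlier work. The use of geometrically growing
degrees to hide a large independent set is due to~\cite{KMW16}, and building the
isomorphism outwards from the root follows~\cite{CL21}. From~\cite{BGKO22} we
take the overall strategy for MIS: edges inside clusters destroy large
independent sets, randomness makes most views acyclic, and one such view is
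completed to a tree. Our graph is a random lift of a multigraph in the spirit of
Amit, Linial, and Matou\v{s}ek~\cite{ALM02}, and we bound independent sets by the
usual first-moment argument for random regular graphs~\cite{Bol81}. The
connection between neighbor counts and views goes back to
Angluin~\cite{Ang80}. The closest relative of our degree pattern that we know of
is the hierarchy of ``delusive vertices'' of Behnezhad, Roghani, and
Rubinstein~\cite{BRR23}. It also has a sequence of levels, padded by internal
edges to a common degree, that can only be recognized one after the other. They
use it for query lower bounds for approximate matching.

Stronger worst-case bounds are now known for general graphs. Khoury and
Schild~\cite{KS25a} proved an $\Omega(\min\{\log\Delta,\sqrt{\log n}\})$ bound
for maximal matching, and their method was simplified in~\cite{BCdO25} and
generalized in~\cite{BdO26}. This bound transfers to MIS through line graphs,
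on which the node-averaged complexity of MIS is constant~\cite{BGKO22}. More
recently, Khoury and Schild~\cite{KS26} proved a worst-case bound of
$\Omega(\log n/\log\log n)$ for MIS, by round elimination and entropy
estimates on graphs that contain large cliques. Neither result applies to MIS on
trees, where $o(\sqrt{\log n})$ rounds suffice~\cite{KS25b}. Finally, as
observed in~\cite{BGKO22}, the algorithm of~\cite{BCGS17} has node-averaged
complexity $O(\log\Delta/\log\log\Delta)$, so the first term of the minimum
cannot be improved for that measure.

\subsection{Organization of the Paper}

Section~\ref{sec:model} fixes the model and the complexity measures.
Section~\ref{sec:LB} contains the construction and the complete proof.

\section{Model and Definitions}\label{sec:model}

We work in the \LOCAL model~\cite{Lin92}. The network is a simple graph
$G=(V,E)$ on $n$ nodes, which exchange messages of unbounded size with their
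neighbors in synchronous rounds. Each node knows $n$ and an upper bound $\Delta$
on the degrees. It has a unique identifier, a numbering of its incident edges
(its ports), and a private string of random bits. Identifiers from
$\{1,\dots,n\}$ are enough for our lower bounds.

In an MIS algorithm $\calA$, each node $v$ irrevocably commits, after some
number $T_v$ of rounds, to joining or not joining the set. It may keep
communicating afterwards. An execution \emph{succeeds} if all nodes commit and
those that join form an MIS. The worst-case complexity is the largest possible
value of $\max_v T_v$.

\begin{definition}[Node and Edge Averaged Complexities~\cite{BGKO22}]
With the maxima taken over all input graphs, identifiers, and port numberings,
\[
  \nodeavg(\calA)=\max\ \frac{1}{|V|}\sum_{v\in V}\E[T_v],
  \qquad
  \edgeavg(\calA)=\max\ \frac{1}{|E|}\sum_{\{u,v\}\in E}\E\big[\max\{T_u,T_v\}\big].
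\]
\end{definition}

\paragraph{Views.}
Given an integer $k$, the \emph{view} of $v$ is the subgraph, rooted at $v$,
formed by all edges that have an endpoint at distance less than $k$ from $v$.
We call $v$ \emph{good} if its view is a tree, and \emph{bad} otherwise. In a
multigraph, two parallel edges count as a cycle. After at most $k-1$ rounds, the
state of $v$ is a function of its view together with the identifiers, ports, and
random bits of the nodes at distance less than $k$ from $v$.

\section{Lower Bounds}\label{sec:LB}

\subsection{Our Plan}

As in~\cite{BGKO22}, we want a graph with a large independent set $L$ and a
cluster $S_0$ such that:
\begin{itemize}[noitemsep]
  \item every MIS contains most of $L$;
  \item every independent set contains only a small part of $S_0$;
  \item most nodes of $L$ and most nodes of $S_0$ have the same view.
\end{itemize}
By the last two properties, few nodes of $L$ can join quickly. By the first,
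most of them have to join eventually.

Start with $L$ having no edges and $S_0$ having many edges inside. The degrees
give the difference away, so we compensate $L$ with edges to a new cluster
$S_1$. To keep $S_1$ from dominating much of $L$, we put even more edges inside
it. Now $S_1$ stands out by its degree, so we compensate both $L$ and $S_0$ with
edges to a new cluster $S_2$, and so on. In the end, only the last cluster $S_k$
has an unusual degree. A node can then recognize $S_{k-1}$ as the cluster with no
edges to $S_k$, next $S_{k-2}$ as the remaining cluster with no edges to
$S_{k-1}$, and so on, but each such step costs a round.

\subsection{The Clusters}

Let $\beta=4k^3$, where $k$ is the largest integer such that
\begin{equation}\label{eq:k}
  \beta^{k+1}\le\Delta \qquad\text{and}\qquad \beta^{4k^2}\le n .
\end{equation}
Since $k+1$ violates one of these conditions, we have $\log\Delta=O(k\log k)$ or
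$\log n=O(k^2\log k)$. Hence $k=\Omega\Big(\bound\Big)$, and it suffices to
prove lower bounds of $\Omega(k)$. We take $n$ and $\Delta$ large enough that
$k$ exceeds a suitable absolute constant.

There is one cluster $S_i$ for each integer $i$ with $-k^3\le i\le k$. The number
of clusters is $N=k^3+k+1\le\beta/2$. Each cluster has $m$ nodes, where $m$ is
the largest even integer with $Nm\le n$; thus $m\ge n/\beta$. We set
\[
  L=\bigcup_{i<0}S_i \qquad\text{and}\qquad D=\beta+\beta^2+\dots+\beta^k .
\]
We add edges by two rules, keeping parallel edges for now (see
Table~\ref{tab:degrees}).
\begin{enumerate}
  \item For each $j\in\{1,\dots,k\}$ and each $i\le j-2$, add $\beta^j$ perfect
  matchings between $S_i$ and $S_j$.
  \item For each $j\in\{0,\dots,k\}$, add $d_j$ perfect matchings inside $S_j$.
  For $j<k$, the number $d_j$ is chosen to bring the degree of the nodes of
  $S_j$ to exactly $D$. We set $d_k=\beta^{k+1}/2$.
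\end{enumerate}

\begin{table}[t]
\centering
\begin{tabular}{c|cccccc}
\toprule
 & each $S_i$, $i<0$ & $S_0$ & $S_1$ & $S_2$ & $S_3$ & $S_4$\\
\midrule
each $S_i$, $i<0$ & $0$ & $0$ & $\beta$ & $\beta^2$ & $\beta^3$ & $\beta^4$\\
$S_0$ & $0$ & $d_0$ & $0$ & $\beta^2$ & $\beta^3$ & $\beta^4$\\
$S_1$ & $\beta$ & $0$ & $d_1$ & $0$ & $\beta^3$ & $\beta^4$\\
$S_2$ & $\beta^2$ & $\beta^2$ & $0$ & $d_2$ & $0$ & $\beta^4$\\
$S_3$ & $\beta^3$ & $\beta^3$ & $\beta^3$ & $0$ & $d_3$ & $0$\\
$S_4$ & $\beta^4$ & $\beta^4$ & $\beta^4$ & $\beta^4$ & $0$ & $d_4$\\
\bottomrule
\end{tabular}
\caption{The number of perfect matchings between and inside the clusters, for
$k=4$.}
\label{tab:degrees}
\end{table}

\begin{observation}[Degrees]\label{obs:degrees}
Rule~2 is well defined, and $d_j\ge\beta^{j+1}/2$ for all $0\le j\le k$. Every
node outside $S_k$ has degree $D$, and all degrees are at most $\beta^{k+1}$.
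\end{observation}
\begin{proof}
Rule~1 gives each node of $L$ exactly $D$ edges. For $j\ge0$, it gives a node of
$S_j$ exactly $\sum_{\ell=j+2}^k\beta^\ell$ edges to clusters of larger index,
and at most $N\beta^j\le\beta^{j+1}/2$ edges to clusters of smaller index. If
$j<k$, the sum $D$ also contains the term $\beta^{j+1}$, so at least
$\beta^{j+1}/2$ edges are missing. The nodes of $S_k$ end up with degree at most
$\beta^{k+1}/2+d_k=\beta^{k+1}$, and also $D\le\beta^{k+1}$.
\end{proof}

\subsection{Isomorphism Assuming No Short Cycles}

The next lemma holds for every choice of the matchings.

\begin{lemma}[Indistinguishability]\label{lem:views}
Any two good nodes of $L\cup S_0$ have isomorphic views.
\end{lemma}
\begin{proof}
For $t\ge0$, define the \emph{$t$-type} of a node of $S_i$ to be $\max\{i,t\}$.
We claim:
\begin{quote}
If $0\le t<k$, then two nodes of the same $t$-type have the same number of edges
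to nodes of each $(t+1)$-type.
\end{quote}
This is clear if the two nodes lie in the same cluster. Otherwise, both lie in
clusters of index at most $t$. Then both have degree $D$, and both have exactly
$\beta^j$ edges to $S_j$ for each $j\ge t+2$. All their other edges lead to nodes
whose $(t+1)$-type is $t+1$. This proves the claim.

We now build the isomorphism depth by depth, so that it preserves the $t$-type at
depth $t$. The two roots both have $0$-type $0$. Suppose that $x$ is mapped to
$y$ at depth $t<k$. By the claim, $x$ and $y$ have equally many neighbors of each
$(t+1)$-type. If $t\ge1$, their parents have the same $(t-1)$-type, and therefore
the same $(t+1)$-type. So $x$ and $y$ have equally many children of each
$(t+1)$-type, and we map the children accordingly.
\end{proof}

\subsection{An (Almost) High-Girth Graph}

\begin{lemma}[Choice of the Matchings]\label{lem:random}
The matchings can be chosen so that
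\begin{enumerate}[label=(\roman*),noitemsep]
  \item at most $m/10$ nodes are bad, and
  \item for each $0\le j\le k$, every independent subset of $S_j$ has at most
  $m/(10k\beta^j)$ nodes.
\end{enumerate}
\end{lemma}
\begin{proof}
Choose all matchings independently and uniformly at random. We show that each
property fails with a probability that tends to $0$ as $k$ grows.

(i) By Observation~\ref{obs:degrees}, a view has at most $M=\beta^{(k+1)^2}$
nodes and at most $M$ edges. Note that $m\ge\beta^{4k^2-1}\ge M^3$. Explore the
view of a node $v$ by breadth-first search, revealing one edge at a time. Each
step reveals the partner of a discovered node in one of the matchings. This
partner is uniformly distributed over a subset of one cluster, and that subset
includes all undiscovered nodes of the cluster. The step therefore leads to an
already discovered node with probability at most $M/m$. If no step does, then $v$
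is good. So $v$ is bad with probability at most $M^2/m\le1/M$. By Markov's
inequality, (i) fails with probability at most $10N/M=o(1)$.

(ii) Let $\varepsilon=1/(10k\beta^j)$ and $s=\lceil\varepsilon m\rceil$, and fix
a set $X\subseteq S_j$ of size $s$. In one of the matchings inside $S_j$, reveal
the partners of the nodes of $X$ one by one. If the first $h-1$ partners lie
outside $X$, then the $h$-th lies in $X$ with probability at least $(s-h)/m$.
Hence this matching has no edge inside $X$ with probability at most
$e^{-s(s-1)/(2m)}$. We have $s-1\ge\varepsilon m/2$ and
$d_j\varepsilon/4\ge\beta/(80k)=k^2/20$. So the probability that $S_j$ contains
an independent set of size $s$ is at most
\[
  \binom{m}{s}e^{-d_js(s-1)/(2m)}
  \le\Big(\frac{e}{\varepsilon}\cdot e^{-d_j\varepsilon/4}\Big)^{s}
  \le\Big(\beta^{k+1}e^{-k^2/20}\Big)^{s}
  \le e^{-k^2/40},
\]
where the last step uses $\beta^{k+1}=e^{O(k\log k)}$. A union bound over the
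$k+1$ values of $j$ completes the proof.
\end{proof}

Fix matchings as in Lemma~\ref{lem:random}. Let $G=(V,E)$ be the simple graph
obtained by merging parallel edges and adding $n-Nm$ isolated nodes. It has $n$
nodes, and by~\eqref{eq:k} its maximum degree is at most $\Delta$. Merging changes
neither the independent sets nor the views of the nodes that were good, and we
continue to use the word ``good'' for exactly those nodes. Let $L^*$ be the set
of good nodes of $L$.

\begin{corollary}[Properties of $G$]\label{cor:graph}
We have $n\le4|L|$, $|E|\le4|L|D$, and $|L^*|\ge0.9|L|$. Moreover, for every
independent set $I$ of $G$, at most $0.1|L|$ nodes of $L$ have a neighbor in $I$.
\end{corollary}
\begin{proof}
As $|L|=k^3m$, we have $n\le\beta m=4|L|$. By Observation~\ref{obs:degrees},
$2|E|\le nD+m\beta^{k+1}\le8|L|D$. The bound on $|L^*|$ follows from
Lemma~\ref{lem:random}(i). Finally, all neighbors of $L$ lie in
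$S_1\cup\dots\cup S_k$, and a node of $S_j$ has at most $k^3\beta^j$ neighbors in
$L$. By Lemma~\ref{lem:random}(ii), the number of nodes of $L$ with a neighbor
in $I$ is at most
\[
  \sum_{j=1}^{k}\frac{m}{10k\beta^j}\cdot k^3\beta^j=\frac{|L|}{10}. \qedhere
\]
\end{proof}

\subsection{Lower Bounds for MIS}

Let $\calA$ be any algorithm. If $\calA$ is specified only for trees, we let a
node do nothing in situations that are left unspecified, so that $\calA$ can be
run on every graph. Call a node a \emph{candidate} if it commits to joining within
$k-3$ rounds, and let $J$ be the set of candidates with no candidate neighbor.
The set $J$ is always independent, and in a successful execution it consists of
all candidates. With two more rounds, each node can learn whether it is in $J$
and whether one of its neighbors is. Both facts are therefore determined by its
view, with the identifiers, ports, and random bits in it.

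On $G$, we assign the identifiers by a uniformly random bijection
$V\to\{1,\dots,n\}$, and we number the ports of each node independently and
uniformly at random.

\begin{lemma}[Few Nodes of $L^*$ Join Early]\label{lem:early}
For every algorithm $\calA$, we have $\E|J\cap L^*|\le0.1|L|$ on $G$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:views}, the views of all good nodes of $L\cup S_0$, with their
identifiers, ports, and random bits, are identically distributed. So all these
nodes belong to $J$ with the same probability $p$. Since $J$ is independent,
Lemma~\ref{lem:random} gives $0.9m\cdot p\le\E|J\cap S_0|\le m/(10k)$. Hence
$p\le0.1$.
\end{proof}

\begin{theorem}\label{thm:main}
There is a constant $c>0$ such that the following holds for all sufficiently
large $n$ and $\Delta$. Let $\tau=c\cdot\bound$, and let $\calA$ be a randomized
\LOCAL algorithm for MIS.
\begin{enumerate}[label=(\alph*)]
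  \item If $\calA$ succeeds with probability at least $1/2$ on every $n$-node
  graph of maximum degree at most $\Delta$, then $\nodeavg(\calA)\ge\tau$ and
  $\edgeavg(\calA)\ge\tau$ on these graphs.
  \item If $\calA$ succeeds with probability at least $1/2$ on every $n$-node
  tree of maximum degree at most $\Delta$, then on one of these trees it needs
  more than $\tau$ rounds with probability at least $1/4$. In particular, its
  worst-case complexity exceeds $\tau$.
\end{enumerate}
\end{theorem}
\begin{proof}
Choose $c$ so that $\tau\le(k-3)/14$.

(a) Run $\calA$ on $G$, and let $U=\{v\in L^*:T_v>k-3\}$. Suppose that the
execution succeeds, with output $I$. Every node without a neighbor in $I$ belongs
to $I$, so $|I\cap L^*|\ge0.8|L|$ by Corollary~\ref{cor:graph}. Each node of
$I\cap L^*$ lies in $J$ or in $U$. By Lemma~\ref{lem:early},
\[
  \E|U|\ \ge\ \tfrac12\cdot0.8|L|-\E|J\cap L^*|\ \ge\ 0.3|L| .
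\]
The nodes of $U$ are good and pairwise nonadjacent, so they are incident to
exactly $D|U|$ edges. Since $n\le4|L|$ and $|E|\le4|L|D$, in expectation at least
a fraction $0.3/4>1/14$ of the nodes, and of the edges, is unfinished after $k-3$
rounds. Both averages are thus at least $(k-3)/14$ in expectation, and for each
of them, some fixed choice of identifiers and ports attains this bound.

(b) Again run $\calA$ on $G$. Call a node \emph{covered} if it is in $J$ or has a
neighbor in $J$. By Lemma~\ref{lem:early} and Corollary~\ref{cor:graph}, the
expected number of covered nodes of $L^*$ is at most $0.2|L|\le\frac29|L^*|$. We
can therefore fix a node $v\in L^*$, and identifiers and ports, such that $v$ is
covered with probability at most $2/9$ over the random bits.

The view of $v$ is a tree of depth $k$. Arrange all other nodes of $G$ in a path,
and attach one end of this path to a leaf of the view at depth $k$. The result is
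an $n$-node tree $F$ of maximum degree at most $\Delta$. Keep all identifiers, as
well as the ports of the nodes at distance less than $k$ from $v$. Then $v$ has
the same view in $F$ as in $G$, so in $F$, too, it is covered with probability at
most $2/9$. However, if $\calA$ succeeds on $F$ within $k-3$ rounds, then $J$ is an
MIS of $F$, and $v$ is covered. Thus $\calA$ needs more than $k-3$ rounds on $F$
with probability at least $1/2-2/9>1/4$.
\end{proof}

\paragraph{Knowledge of the Maximum Degree.}
The proof also applies if the nodes are told the exact maximum degree of their
input graph. Part~(a) uses only the graph $G$. In part~(b), we turn some nodes of
the path into leaves attached to its far end, so that $F$ has the same maximum
degree as $G$. There are enough nodes for this, as the view of $v$ contains at
most $M\le n^{1/3}$ of them.

\end{document}
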